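# Clustering by Sums of Convex Terms: Batch Size, Cluster Separation and the Proximity Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-of-norms (SON) clustering is convex and does not need the number of clusters. It also splits into terms involving two points each, which makes incremental algorithms possible. We determine how much cluster separation is required by the *best* convex objective whose terms involve $q$ points each, for a penalty that does not depend on the data. Let $a$ be the expected number of points that a random batch of size $q$ takes from the smallest cluster. Up to universal constants, the answer is $D(1+1/a)$ for clusters of diameter $D$. For Gaussian clusters with prescribed centroids in dimension $m\ge q\log n$, it is $\sigma\sqrt m\,(1/a+1/\sqrt a)$. The lower bounds hold for every such objective, and one explicit family extending SON attains both. Thus SON is optimal among pairwise methods, while meeting the proximity condition of Kumar and Kannan requires batches of size $\Omega(m/\log n)$. We also give a stochastic incremental algorithm whose running time, for fixed $q$, is nearly linear in the number $n$ of points.

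## 1. Introduction

Most clustering methods in common use optimize a nonconvex objective. Their output depends on a starting point and on a guess for the number $K$ of clusters. SON clustering (Pelckmans et al., 2005; Lindsten et al., 2011; Hocking et al., 2011) avoids both. It solves

$$\min_{u_1,\dots,u_n\in\mathbb R^m}\ \frac12\sum_i\|x_i-u_i\|^2+\lambda\sum_{i<j}\|u_i-u_j\| \tag{1}$$

and groups the points whose centers $u_i$ coincide.

Panahi et al. (2017) established two properties of (1). First, it can be minimized by an algorithm that touches two points per step. Second, it recovers clusters of diameter at most $D$ and size at least $n_0$ once their centroids are $2\sqrt K\,Dn/n_0$ apart. Sun et al. (2021) later removed the factor $\sqrt K$.

Panahi et al. compared their guarantee with the proximity condition of Kumar & Kannan (2010), under which a spectral initialization followed by Lloyd's algorithm succeeds when $K$ is known. The comparison raises a basic question: can a convex clustering method be incremental and still recover clusters as well as the nonconvex methods do? There are two obstacles. One is the factor $n/n_0$. The other is that a Gaussian cluster has diameter of order at least $\sigma\sqrt m$, whereas the proximity condition can hold at a separation independent of $m$.

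We show that both obstacles are forced by the pairwise structure, and we find the rate at which they disappear as the terms grow. Suppose that each term of the objective is convex and involves $q$ points, and put $a=qn_0/n$. The smallest separation at which any such objective guarantees recovery is

$$\Delta\asymp D\Big(1+\frac1a\Big)\quad\text{(bounded clusters)},\qquad \Delta\asymp\sigma\sqrt m\Big(\frac1a+\frac1{\sqrt a}\Big)\quad\text{(Gaussian clusters)}.$$

The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide universal constants only. Our contributions are as follows.

- We introduce a penalty of order $q$ that contains SON as a special case, and prove a deterministic recovery theorem for it (Theorem 1).
- We prove that no penalty of order $q$ does better by more than a constant factor (Theorem 2). This is the main result.
- At $q=n$ the sufficient separation falls from $2Dn/n_0$ to anything above $2D$, which no method can improve in general. We also obtain a spectral condition with no factor of $K$, and we identify $m/\log n$ as the batch size at which the dimension stops mattering (Section 3.1).
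- We give a stochastic incremental algorithm with a bound on the error of every point, so that thresholding returns the exact clusters (Theorem 3).

## 2. Related Work

Recovery by SON was studied by Zhu et al. (2014), Panahi et al. (2017), Jiang et al. (2020) and Sun et al. (2021). Necessary conditions appear in Chiquet et al. (2017), Nguyen & Mamitsuka (2021) and Dunlap & Mourrat (2024). They concern the particular penalty in (1), and leave open whether another convex penalty does better. Weights computed from the data can improve on (1) considerably (Sun et al., 2021; Dunlap & Mourrat, 2022). Part of the clustering is then done before the convex program is formed, and our lower bounds do not apply.

Awasthi & Sheffet (2012) weakened the proximity condition. Li et al. (2020) proved a comparable condition for the semidefinite relaxation of Peng & Wei (2007), which couples all $n$ points at once.

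Our penalty borrows from several sources. Concave penalties that preserve convexity of the objective go back at least to Zhang (2010); see also Selesnick (2017) and, for fusion, Ma & Huang (2017). We maximize such a penalty over weights from the Peng–Wei feasible set, without its trace constraint. Our certificate combines that of Panahi et al. with the usual one for the nuclear norm (Candès & Recht, 2009). Lin & Zhang (2024) use nuclear norms in convex clustering for a different purpose, namely to make matrix-valued centers low rank. We know of no earlier result relating recovery to the number of points per term.

## 3. Cluster Recovery

Data and centers are the rows of $X,U\in\mathbb R^{n\times m}$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms.

**Definition 1.** Let $\mathcal V=\{V_1,\dots,V_K\}$ be a partition of $[n]$, with sizes $n_\alpha$ and centroids $c_\alpha$. Let $\Pi$ be the projector that averages rows within each cluster. Put $C=\Pi X$ and $E=X-C$, and let $P$ project onto the span of the differences $c_\alpha-c_\beta$. We say that $U$ *recovers* $\mathcal V$ if $u_i=u_j$ holds exactly when $i$ and $j$ share a cluster.

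Fix $2\le q\le n$. A *batch* $S$ is a uniformly random $q$-subset of $[n]$. We write $U_S$ for the corresponding rows of $U$, and $\Pi_S$ for the projector that averages within each $S\cap V_\alpha$. For a family of $q\times m$ matrices $A_S$, let $\mathcal A[A_S]$ be the $n\times m$ matrix with rows $\mathbb E[(A_S)_i\mid i\in S]$. This equals $\frac nq\mathbb E A_S$ when $A_S$ is padded with zero rows.

**Definition 2.** A *penalty of order $q$* is a function $h:\mathbb R^{q\times m}\to\mathbb R$, invariant under row permutations, such that $h+\frac\theta2\|\cdot\|_F^2$ is convex for some $\theta\in[0,1)$. Its objective is

$$\Phi(U)=\frac12\|X-U\|_F^2+R(U),\qquad R(U)=\frac nq\,\mathbb E\,h(U_S). \tag{2}$$

Thus $\Phi$ is $n/q$ times the average of the strongly convex terms $\frac12\|X_S-U_S\|_F^2+h(U_S)$. It is $(1-\theta)$-strongly convex, with a unique minimizer $\bar U$. Put $\partial h(Y)=\partial(h+\frac\theta2\|\cdot\|_F^2)(Y)-\theta Y$, and define $\partial R$ likewise. The minimizer is characterized by

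$$X-\bar U=\mathcal A[A_S]\quad\text{for some }A_S\in\partial h(\bar U_S). \tag{3}$$

**Definition 3.** Let $\mathcal Z$ be the set of positive semidefinite doubly stochastic $q\times q$ matrices, and let $J=I-\mathbf 1\mathbf 1^T/q$. For $Y\in\mathbb R^{q\times m}$ write $d_{ij}=\|y_i-y_j\|$. Given $\delta>0$, $\tau\ge0$ and $\theta\in[0,1)$, define

$$h(Y)=\frac\theta2M(Y)+\tau\|JY\|_*,\qquad M(Y)=\max_{Z\in\mathcal Z}\sum_{i<j}Z_{ij}\,d_{ij}(\delta-d_{ij}). \tag{4}$$

This is a penalty of order $q$. Indeed $\sum_{i<j}Z_{ij}d_{ij}^2=\|Y\|_F^2-\langle Z,YY^T\rangle$, so

$$\tfrac12\|Y\|_F^2+\tfrac12M(Y)=\max_{Z\in\mathcal Z}\Big[\tfrac12\langle Z,YY^T\rangle+\tfrac\delta2\sum_{i<j}Z_{ij}d_{ij}\Big] \tag{5}$$

is a maximum of convex functions. For $q=2$ and $\theta=0$, problem (2) is exactly (1), with $\lambda=\tau/(\sqrt2(n-1))$.

**Theorem 1.** *Suppose that every cluster has at least $n_0$ points, and put $a=qn_0/n$. Let $\kappa=2+4/a$ if $q<n$, and $\kappa=1$ if $q=n$. Write $E=F+G$, where $\Pi F=\Pi G=0$, $GP=0$, and $\|f_i-f_j\|\le D$ within each cluster. Choose the parameters of (4) so that $\theta>0$ and*

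$$\theta\delta\ge2\kappa D,\qquad \tau\ge\kappa\max_S\|G_S\|.$$

*Put $\ell_\alpha=\min\{1,\sqrt{n/(qn_\alpha)}\}$. If*

$$\|c_\alpha-c_\beta\|\ge\delta+\tau(\ell_\alpha+\ell_\beta)\qquad\text{for all }\alpha\ne\beta, \tag{6}$$

*then $\bar U$ recovers $\mathcal V$. Its centers $v_\alpha$ are at least $\delta$ apart and satisfy $\|v_\alpha-c_\alpha\|\le\tau\ell_\alpha$.*

*Proof.* We compute two averages over batches, solve a problem on the centroids, and then verify (3).

*Averages.* Fix $i\in V_\alpha$ and let $k=|S\cap V_\alpha|$. By symmetry among the points of $V_\alpha$,

$$\mathbb E[1/k\mid i\in S]=\frac{n}{qn_\alpha}\Pr(k\ge1).$$

The left side is also at most $1$, so it is at most $\ell_\alpha^2$.

Let $\Pi Y=0$ and $n_\alpha\ge2$. Given $k$ and $i\in S$, each other row of $Y$ in $S\cap V_\alpha$ has mean $-y_i/(n_\alpha-1)$. Hence row $i$ of $\mathcal A[(I-\Pi_S)Y_S]$ is $\gamma_\alpha y_i$, where

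$$\gamma_\alpha=\frac{n_\alpha}{n_\alpha-1}\,\mathbb E[1-1/k\mid i\in S].$$

If $n_\alpha=1$ then $y_i=0$, and we set $\gamma_\alpha=1$.

We claim that $\gamma_\alpha\ge1/\kappa$. This is clear if $q=n$ or $n_\alpha=1$. Otherwise put $t=(q-1)(n_\alpha-1)/(n-1)$ and $t'=(q-1)n_\alpha/(n-1)\ge a/2$. Then $\Pr(k=1\mid i\in S)\le e^{-t}\le1/(1+t)$, so

$$\gamma_\alpha\ge\frac{t'}{2(1+t)}\ge\frac{t'}{2(1+t')}\ge\frac a{2a+4}.$$

Let $F'$ and $G'$ be obtained from $F$ and $G$ by dividing the rows in $V_\alpha$ by $\gamma_\alpha$. Then

$$\mathcal A[(I-\Pi_S)F'_S]=F,\qquad \mathcal A[(I-\Pi_S)G'_S]=G. \tag{7}$$

*The centroid problem.* Translate the data so that $c_1=0$, which gives $CP=C$. Let $\hat U$ minimize

$$\tfrac12\|C-U\|_F^2+\tau\tfrac nq\,\mathbb E\|JU_S\|_*.$$

By uniqueness and symmetry, $\hat U$ has a constant row $v_\alpha$ on each cluster. Also $\hat UP=\hat U$, because replacing $U$ by $UP$ increases neither term. Optimality gives $C-\hat U=\mathcal A[A_S]$, where

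$$JA_S=A_S,\qquad\|A_S\|\le\tau,\qquad\langle A_S,\hat U_S\rangle=\tau\|J\hat U_S\|_*. \tag{8}$$

These conditions describe the subgradients of $\tau\|J\cdot\|_*$ at $\hat U_S$.

Average the family $(A_S)$ over all permutations of $[n]$ that preserve the clusters, and multiply it on the right by $P$. This preserves (8) and the identity $C-\hat U=\mathcal A[A_S]$. So we may assume that $A_S=\Pi_SA_SP$.

The $k$ rows of $A_S$ in $V_\alpha$ are now equal, so each has norm at most $\tau/\sqrt k$. Jensen's inequality gives $\|c_\alpha-v_\alpha\|\le\tau\ell_\alpha$. By (6), the $v_\alpha$ are at least $\delta$ apart.

*Absorbing $G$.* The matrix $A'_S=(I-\Pi_S)G'_S$ has norm at most $\tau$. Its column space is orthogonal to that of $A_S$, and so is its row space, since $GP=0$. Hence $\|A_S+A'_S\|\le\tau$. Moreover $JA'_S=A'_S$ and $\langle A'_S,\hat U_S\rangle=0$. Therefore $A_S+A'_S$ also satisfies (8).

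*Absorbing $F$.* Every distance in $\hat U_S$ is zero or at least $\delta$. So $M(\hat U_S)=0$, and $Z=\Pi_S$ attains the maximum in (5). For $i,j\in V_\alpha$, the vectors $2(f_i-f_j)/(\theta\delta\gamma_\alpha)$ are antisymmetric in $i,j$ and have norm at most $1$. They are thus valid subgradients for the terms with $d_{ij}=0$. Using them in (5) with $Z=\Pi_S$ gives the subgradient

$$\hat U_S+\theta^{-1}(I-\Pi_S)F'_S$$

of $\frac12\|\cdot\|_F^2+\frac12M$ at $\hat U_S$.

It follows that $(I-\Pi_S)F'_S+A_S+A'_S\in\partial h(\hat U_S)$. By (7), applying $\mathcal A$ to this family gives $F+(C-\hat U)+G=X-\hat U$. This is (3), so $\bar U=\hat U$. □

We now ask whether any other penalty of order $q$ can do better.

**Definition 4.** Fix $n,m,q,n_0$. A partition with centroid matrix $C$ is *$\Delta$-admissible* if its clusters have at least $n_0$ points and its centroids are at least $\Delta$ apart. We consider two models.

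- *Bounded clusters.* The residual $E$ is arbitrary, subject to every cluster having diameter at most $D$.
- *Gaussian clusters.* $X=C+\sigma(I-\Pi)\Xi$, where $\Xi$ has independent standard normal entries. This is a spherical Gaussian mixture conditioned on its labels and empirical centroids.

Let $\Delta_{\rm b}$ be the infimum of those $\Delta>0$ for which some penalty of order $q$ recovers every $\Delta$-admissible partition with bounded clusters. Define $\Delta_{\rm g}$ likewise for Gaussian clusters, requiring probability at least $1/2$ for each admissible partition and $C$. The penalty may depend on all the parameters, including $\Delta$, $D$ and $\sigma$, but not otherwise on the data. It need not be efficiently computable.

**Theorem 2.** *Let $n\ge16n_0$ and $2\le q\le n$. Put $a=qn_0/n$ and $\omega=1/a+1/\sqrt a$.*

1. *In every dimension, $\Delta_{\rm b}\asymp D(1+1/a)$.*
2. *In every dimension,*
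$$\sigma\omega\sqrt m\ \lesssim\ \Delta_{\rm g}\ \lesssim\ \sigma\omega\sqrt{m+q\log(en/q)}+\sigma\sqrt{\log n}. \tag{9}$$
*In particular, $\Delta_{\rm g}\asymp\sigma\omega\sqrt m$ whenever $m\ge q\log n$.*

*The upper bounds are attained by (4), in part 2 with probability at least $1-1/n$. They do not need $n\ge16n_0$.*

*Proof of the upper bounds.* For part 1, apply Theorem 1 with $G=0$, $\tau=0$ and $\theta$ close to $1$. This gives $\Delta_{\rm b}\le2\kappa D$.

For part 2, take $F=EP$, $G=E(I-P)$ and $\theta=1/2$. The rank of $P$ is at most $r=\min\{m,n/n_0\}$. We use two standard bounds, each of which fails with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). A standard Gaussian vector of dimension at most $r$ has norm at most $\sqrt r+t$. A standard Gaussian $q\times m$ matrix has norm at most $\sqrt m+\sqrt q+t$.

Within a cluster, $f_i-f_j\sim N(0,2\sigma^2P)$. Also $\|G_S\|\le\|E_S\|$, and $E_S/\sigma$ is distributed as a contraction times a standard Gaussian $q\times m$ matrix. Take union bounds over pairs and over the at most $(en/q)^q$ batches. With probability at least $1-1/n$,

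$$\|f_i-f_j\|\le D:=\sqrt2\,\sigma(\sqrt r+\sqrt{6\log n}),\qquad \|G_S\|\le s:=\sigma\big(\sqrt m+3\sqrt{q\log(en/q)}\big)$$

for all pairs within clusters and all $S$. Set $\delta=4\kappa D$ and $\tau=\kappa s$. By Theorem 1, separation $4\kappa D+2\kappa s\min\{1,a^{-1/2}\}$ suffices. The upper bound in (9) now follows from

$$\kappa\min\{1,a^{-1/2}\}\le4\omega,\qquad r\max\{1,a\}\le m+q,\qquad \kappa\le2+4\omega,\qquad \log n\le q\log(en/q).$$

If $m\ge q\log n$, then $q\log(en/q)\le2m$ and $\log n\le m/a\le\omega^2m$. This gives the last assertion of part 2.

*Proof of the lower bounds.* The idea is that fusing a noisy cluster requires a large subdifferential at configurations where the cluster is fused. Since $h$ sees only $q$ points, a large subdifferential for one cluster forces a large one for a bigger cluster in the same place. The bigger cluster can then absorb two groups that should have stayed apart.

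Suppose that $h$ succeeds at separation $\Delta$ in one of the two models. Substitute $U'=(1-\theta)U$ in (2). This preserves recovery and replaces $h$ by the convex penalty $(1-\theta)\psi(\cdot/(1-\theta))$, where $\psi=h+\frac\theta2\|\cdot\|_F^2$. So we may assume that $h$ is convex. We will use the following fact.

**(F)** *If the solution for $X$ is constant on clusters, then it equals the solution for $C$.*

Indeed, the solution for $C$ is constant on clusters by symmetry, and on such matrices the two objectives differ by a constant. In particular, in either model, $h$ recovers every admissible noiseless data set $X=C$.

*Step 1: test configurations.* A finite convex function is differentiable almost everywhere. So we can choose $u\in\mathbb R^m$ with $\|u\|\ge\Delta$ at which each of the functions

$$v\mapsto h(\underbrace{v,\dots,v}_{k},0,\dots,0),\qquad k=1,\dots,q,$$

is differentiable. Let $U_k\in\mathbb R^{q\times m}$ have $k$ rows equal to $u$, followed by zero rows. For $Y\in\mathbb R^{k\times m}$, padded with zero rows, define

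$$w_k(Y)=h'(U_k;Y)+h'(U_k;-Y),$$

where the prime denotes the directional derivative. Then $w_k$ is a seminorm, invariant under row permutations. By the choice of $u$, it vanishes when all rows of $Y$ are equal. In particular $w_1=0$, and we put $w_0=0$.

For $B\subset[n]$, let $U^B$ have rows $u$ on $B$ and $0$ elsewhere. For $Y$ supported on $B$, put

$$W_B(Y)=R'(U^B;Y)+R'(U^B;-Y)=\frac nq\,\mathbb E\,w_{|S\cap B|}(Y_{S\cap B}). \tag{10}$$

This is the width of $\partial R(U^B)$ in direction $Y$.

If $N\in\partial R(U^B)$, then the data set $X=U^B+N$ has solution $U^B$. Exchanging rows $i\in B$ and $j\notin B$ of $U^B$ does not change $R$, so the subgradient inequality gives $\langle N_i-N_j,u\rangle\ge0$. Hence

$$\|x_i-x_j\|\ge\|u\|\ge\Delta\qquad(i\in B,\ j\notin B). \tag{11}$$

*Step 2: keeping clusters apart bounds the width from above.* Let $b=|B|$ be even, with $2n_0\le b\le n-n_0$. Let $\chi\in\{\pm1\}^B$ have sum zero, and let $y\in\mathbb R^m$. Choose $N\in\partial R(U^B)$ with $\langle N,\chi y^T\rangle=R'(U^B;\chi y^T)$. After averaging over permutations, we may assume that $N$ has constant rows $N_+$ and $N_-$ on the two halves of $B$ given by $\chi$, and a constant row outside $B$.

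The data set $U^B+N$ consists of three noiseless groups of at least $n_0$ points, and its solution merges two of them. So it is not admissible. By (11), the only possible reason is that $\|N_+-N_-\|<\Delta$. Thus $R'(U^B;\chi y^T)\le b\Delta\|y\|/2$, and $W_B(\chi y^T)\le b\Delta\|y\|$.

Now let $\varepsilon\in\{\pm1\}^B$ be arbitrary, with mean $\bar\varepsilon$. The vector $(\varepsilon-\bar\varepsilon\mathbf 1)/2$ lies in $[-1,1]^B$ and has sum zero. Since $b$ is even, it is a convex combination of vectors $\chi$ as above. As $W_B$ vanishes on matrices that are constant on $B$, we get $W_B(\varepsilon y^T)\le2b\Delta\|y\|$.

Define

$$H_k(y)=\frac nq\,\mathbb E_\varepsilon\,w_k(\varepsilon y^T),\qquad p_b(k)=\binom bk\binom{n-b}{q-k}\Big/\binom nq,$$

where $\varepsilon$ consists of independent uniform signs. Then $H_k\ge0$ and $H_0=H_1=0$. Averaging (10) over signs gives

$$\sum_kp_b(k)H_k(y)\le2b\Delta\|y\|. \tag{12}$$

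*Step 3: passing to a small cluster.* Put $b_0=2n_0$. We claim that

$$\sum_kp_{b_0}(k)H_k(y)\le224\min\{a,1\}\,n_0\Delta\|y\|, \tag{13}$$

$$\sum_k\sqrt k\,p_{b_0}(k)H_k(y)\le224\min\{a,\sqrt a\}\,n_0\Delta\|y\|. \tag{14}$$

If $q\le n/2$ and $b_0\le b\le n/4$, then

$$p_b(k)\ge(b/b_0)^k\,e^{-3qb/n}\,p_{b_0}(k). \tag{15}$$

This follows from $\binom bk\ge(b/b_0)^k\binom{b_0}k$ and

$$\binom{n-b}{q-k}=\binom n{q-k}\prod_{j=0}^{b-1}\Big(1-\frac{q-k}{n-j}\Big)\ge\binom{n-b_0}{q-k}\Big(1-\frac{4q}{3n}\Big)^b,$$

together with $1-x\ge e^{-2x}$ on $[0,2/3]$.

Suppose first that $a\le1/16$, so that $q\le n/16$. Let $b$ be the largest even integer not exceeding $n/(2q)$. Then $n/(4q)\le b\le n/4$, and $t=b/b_0\ge1/(8a)\ge2$. For $k\ge2$ we have $\sqrt k\le\sqrt2\,t^{k-2}$, so (15) gives $\sqrt k\,p_{b_0}(k)\le7t^{-2}p_b(k)$. The terms with $k\le1$ vanish. By (12), both sums are at most

$$14t^{-2}b\Delta\|y\|=28n_0\Delta\|y\|/t\le224\,a\,n_0\Delta\|y\|.$$

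Suppose next that $a>1/16$. Then (13) follows from (12) with $b=b_0$. For (14), we show that

$$\sqrt k\,p_{b_0}(k)\le6\sqrt a\,p_{b_0}(k)+p_{2b_0}(k).$$

This is clear for $k\le36a$, so let $k>36a$. If $q\le n/2$, then (15) applies with $b=2b_0\le n/4$, and $2^ke^{-12a}\ge(2e^{-1/3})^k\ge\sqrt k$. If $q>n/2$, then $b_0<4a<k$, so $p_{b_0}(k)=0$. By (12), the sum in (14) is therefore at most $(24\sqrt a+8)n_0\Delta\|y\|$. Since $a>1/16$, this proves (14).

*Step 4: fusing noisy clusters bounds the width from below.* Let $|B|=b_0$. Choose $N\in\partial R(U^B)$ constant on $B$ and on its complement, and put $C=U^B+N$. By (11), this is an admissible pair of clusters. Whenever they are recovered from $C+E$, fact (F) shows that the solution is $U^B$. Then both $N$ and $N+E$ lie in $\partial R(U^B)$, so

$$W_B(Y)\ge\langle E,Y\rangle\qquad\text{for every }Y\text{ supported on }B. \tag{16}$$

For bounded clusters, fix a unit vector $y$ and draw uniform signs $\varepsilon$ on $B$. Take $Y=\varepsilon y^T$ and $E=\frac D2(\varepsilon-\bar\varepsilon\mathbf 1)y^T$ on $B$, with $E=0$ elsewhere. The diameters are at most $D$, and $\mathbb E\langle E,Y\rangle=D(b_0-1)/2\ge Dn_0/2$. By (10), (13) and (16),

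$$Dn_0/2\le224\min\{a,1\}\,n_0\Delta.$$

This proves part 1.

For Gaussian clusters, take $Y=\Xi_B$. Then $\langle E,Y\rangle/\sigma$ is a sum of $m(b_0-1)$ squared standard normal variables. If $\zeta$ is standard normal then $\Pr(|\zeta|<0.3)<1/4$, so $\mathbb E[\zeta^2\mathbf 1_Q]\ge1/50$ for every event $Q$ of probability at least $1/2$. Taking $Q$ to be recovery, and using (16) and $W_B\ge0$, we get

$$\mathbb E\,W_B(\Xi_B)\ge\sigma mn_0/50. \tag{17}$$

*Step 5: splitting Gaussian noise into rank-one parts.* Let $k'$ be a power of two with $k\le k'<2k$. Take $k$ rows of a Hadamard matrix of order $k'$, and call the resulting columns $\eta_1,\dots,\eta_{k'}\in\{\pm1\}^k$. Let $g_1,\dots,g_{k'}$ be independent standard Gaussian vectors in $\mathbb R^m$, and let $\varepsilon$ be an independent uniform sign vector. Since the Hadamard rows are orthogonal, the matrix

$$\Xi_k=\frac1{\sqrt{k'}}\sum_{l=1}^{k'}(\varepsilon\circ\eta_l)\,g_l^T$$

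is standard Gaussian, where $\circ$ is the entrywise product. Each $\varepsilon\circ\eta_l$ is a uniform sign vector independent of $g_l$. The triangle inequality for $w_k$ gives

$$\frac nq\,\mathbb E\,w_k(\Xi_k)\le\sqrt{2k}\;\mathbb E\,H_k(g_1).$$

Combining this with (10), (14) and $\mathbb E\|g_1\|\le\sqrt m$ yields

$$\mathbb E\,W_B(\Xi_B)\le224\sqrt2\,\min\{a,\sqrt a\}\,n_0\Delta\sqrt m.$$

Together with (17), this gives $\Delta\gtrsim\sigma\omega\sqrt m$. □

**Remark 1.** For $q=2$, the lower bounds have order $Dn/n_0$ and $\sigma\sqrt m\,n/n_0$. By Sun et al. (2021), SON attains the first, and hence also the second when $m\ge\log n$. So no pairwise penalty improves on SON by more than a constant factor.

**Remark 2.** For $q=n$ and $\tau=0$, Theorem 1 returns the exact centroids whenever the separation exceeds $2D$, for any number and sizes of clusters. No method can lower the constant $2$. Put $n_0$ points at each vertex of a regular $N$-gon of side $D$, with $N$ even. Its two perfect matchings give two different partitions of the same data, each with diameter $D$ and separation $2D\cos^2(\pi/N)$.

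**Remark 3.** For penalties invariant under rigid motions, the dimension barrier needs no choice of centroids. Let $n$ be even, and suppose that such a penalty returns a single cluster on $n$ independent $N(0,\sigma^2I)$ samples with probability at least $1/2$. Then it recovers *no* partition into two equal halves whose centroids are within $\sigma\sqrt{m/q}/150$. Sampling moves the centroids by $O(\sigma\sqrt{m/n})$, so the barrier applies to ordinary two-component mixtures when $q/n$ is small.

*Proof.* Here $R'(0;\cdot)$ is a seminorm that vanishes on matrices with equal rows. The solution is a single cluster exactly when the centered data lie in $\partial R(0)$. By invariance, $R'(0;\chi y^T)=\nu\|y\|$ for some $\nu$ and all sign vectors $\chi$ of sum zero. The arguments for (17), Step 5 and the treatment of unbalanced signs in Step 2 give

$$\sigma m(n-1)/50\le\mathbb E\,R'(0;\Xi)\le2\nu\sqrt{2qm}.$$

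Averaging $Y$ within the two halves shows that $R'(0;Y)\ge\nu\|Y^T\chi\|/n$. So $\chi z^T\in\partial R(0)$ whenever $\|z\|\le\nu/n$. Noiseless halves at distance at most $2\nu/n$ are therefore merged, and $2\nu/n\ge\sigma\sqrt{m/q}/150$. Fact (F) completes the proof. □

### 3.1. Comparison with Center Separation Conditions

Let $t_{\alpha\beta}$ be the largest component of a residual of $V_\alpha$ or $V_\beta$ in the direction of the other centroid. The proximity condition of Kumar & Kannan (2010) asks that, for a large constant $c_0$,

$$\|c_\alpha-c_\beta\|>2t_{\alpha\beta}+c_0K\|E\|\Big(\frac1{\sqrt{n_\alpha}}+\frac1{\sqrt{n_\beta}}\Big). \tag{18}$$

Awasthi & Sheffet (2012) remove $K$ here, but still need the centroids to be separated by $\sqrt K$ times the remaining spectral term. The condition of Li et al. (2020) involves $(\sum_\alpha\|E_{V_\alpha}\|^2)^{1/2}$, which can be as large as $\sqrt K\|E\|$.

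Let $D_P$ be the largest cluster diameter after projection by $P$. With $q=n$, $F=EP$ and $\theta$ close to $1$, Theorem 1 gives recovery under

$$\|c_\alpha-c_\beta\|>2D_P+\|E\|\Big(\frac1{\sqrt{n_\alpha}}+\frac1{\sqrt{n_\beta}}\Big). \tag{19}$$

The spectral term now has coefficient $1$. In exchange, $D_P$ controls residuals on the whole span of the centroid differences, and not only along individual lines. So (19) does not contain (18).

#### 3.1.1. Mixtures of Gaussians

In a spherical mixture, the residuals are independent of the empirical centroids given the labels. With probability at least $1-1/n$, every centroid is within $\sigma(\sqrt m+2\sqrt{\log n})/\sqrt{n_0}$ of its mean. Since $n_0\ge a$, the upper bound in (9) also holds for ordinary mixtures as a condition on the means. For $q=n\ge m$ and equal sizes it reads $\sigma(\sqrt K+\sqrt{\log n})$, matching Li et al. (2020).

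Theorem 2 also tells us how small the batches may be.

**Corollary 1.** *Let $n=16n_0\ge m$. Suppose that a penalty of order $q$ recovers every partition with cluster sizes at least $n_0$ that satisfies (18) and $\|E\|\le3\sigma\sqrt n$. Then $q\gtrsim m/\log n$. Conversely, for $q=\max\{2,\lceil m/\log n\rceil\}$, penalty (4) recovers Gaussian clusters at separation $O(\sigma\sqrt{\log n})$.*

*Proof.* Here $K\le16$. With probability at least $1/2$, Gaussian clusters have $\|E\|\le3\sigma\sqrt n$ and $t_{\alpha\beta}\lesssim\sigma\sqrt{\log n}$ for all pairs. They then satisfy (18) once their separation is a large multiple of $\sigma\sqrt{\log n}$. The hypothesis thus implies $\Delta_{\rm g}\lesssim\sigma\sqrt{\log n}$. Both claims now follow from (9) with $a=q/16$. □

#### 3.1.2. Planted Partition Model

Let $X\in\{0,1\}^{n\times n}$ have independent entries, as in a directed planted partition. Rows in $V_\alpha$ have mean $\mu_\alpha\in[0,\sigma^2]^n$, and we assume that $\sigma^2n_0\ge\log n$. We claim that (19) holds with probability $1-O(1/n)$ if

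$$\|\mu_\alpha-\mu_\beta\|\gtrsim\sigma\sqrt{n/n_0}+\sqrt{\log n}$$

with a sufficiently large constant.

Each of the following bounds holds with that probability. First, $\|X-\mathbb EX\|\lesssim\sigma\sqrt n+\sqrt{\log n}$ (Bandeira & van Handel, 2016). This gives $\|E\|\lesssim\sigma\sqrt n$ and $\|c_\alpha-\mu_\alpha\|\lesssim\sigma\sqrt{n/n_0}$. Second, Chernoff's bound makes all entries of the centroids $O(\sigma^2)$.

Given the centroids, a row $x_i$ in $V_\alpha$ has independent Bernoulli entries with mean vector $c_\alpha$. So $\|P(x_i-c_\alpha)\|$ has conditional mean $O(\sigma\sqrt K)$. It is a convex $1$-Lipschitz function of the entries, so it exceeds this mean by $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 6.10). Hence $D_P\lesssim\sigma\sqrt K+\sqrt{\log n}$, and the claim follows from $K\le n/n_0$.

Giraud & Verzelen (2018) obtain bounds of this kind for a semidefinite relaxation by a probabilistic analysis. Here the bound follows from the deterministic condition (19).

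## 4. Stochastic Splitting Algorithm

We minimize (2), with penalty (4), by an incremental subgradient method (see Bertsekas, 2011). Put $\rho=1-\theta$ and $p=q\lfloor n/q\rfloor/n\ge1/2$.

**Algorithm 1** (Batch splitting). Set $U^0=X$. For $t=1,\dots,T$:

1. Draw $\lfloor n/q\rfloor$ disjoint batches uniformly at random.
2. On each batch $S$, compute $\Gamma_S\in\partial h(U^{t-1}_S)$ by a fixed rule. Set the remaining rows of $\Gamma$ to zero.
3. Set $U^t=U^{t-1}-(U^{t-1}-X+\Gamma/p)/(1+\rho t)$.

A subgradient requires a singular value decomposition and a semidefinite program of size $q$. The latter can be avoided. Restrict $\mathcal Z$ to the matrices $(I+Z')/2$ with $Z'$ symmetric and doubly stochastic. The maximization becomes an assignment problem, so a batch costs $O(q^2m+q^3)$ operations. Using $(I+\Pi_S)/2$ as the maximizer in the proof, Theorem 1 remains true under $\theta\delta\ge4\kappa D$. The analysis below applies to both versions.

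### 4.1. Convergence Analysis

To read off exact clusters we need to control the worst row of the iterate, and not only the average row.

**Theorem 3.** *Let $L=\theta\delta/2+\tau$. For arbitrary data and every $T\ge1$,*

$$\mathbb E\max_i\|u_i^T-\bar u_i\|^2\le\frac{42L^2(q+\sqrt{\log n})}{\rho^2\sqrt T}.$$

*Under the hypotheses of Theorem 1, some $T=O\big((L/(\rho\delta))^4(q^2+\log n)\big)$ suffices for grouping the rows of $U^T$ at distance less than $\delta/2$ to return $\mathcal V$ with probability at least $0.9$.*

*Proof.* Moving an off-diagonal weight of $Z$ onto the diagonal keeps $Z$ feasible. So $M$ is unchanged if $d(\delta-d)$ is replaced by its positive part, which is $\delta$-Lipschitz. Thus $h$ is $L$-Lipschitz in each row, and its subgradients have rows of norm at most $L$.

Write $e^t=U^t-\bar U$, $r_t=1+\rho t$ and $\Lambda^t=U^{t-1}-X+\Gamma/p$. By (3), $\|\bar u_i-x_i\|\le L$. By induction, $\|u_i^t-x_i\|\le2L$. Hence $\|e_i^t\|\le3L$ and $\|\Lambda_i^t\|\le4L$. The conditional mean $\bar\Lambda^t$ of $\Lambda^t$ given the past belongs to $\partial\Phi(U^{t-1})$.

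*The average row.* Strong convexity gives $\langle\bar\Lambda^t,e^{t-1}\rangle\ge\rho\|e^{t-1}\|_F^2$. Put $z_t=\mathbb E\|e^t\|_F^2/n$. We use a weighted recursion, as in Lacoste-Julien et al. (2012). Since $r_t-2\rho=r_{t-2}\ge0$, expanding the square gives

$$r_tr_{t-1}z_t\le r_{t-1}r_{t-2}z_{t-1}+16L^2.$$

As $z_0\le L^2$ and $r_t\ge\rho(t+1)$, we get $z_t\le17L^2/(\rho^2(t+1))$. The mean row error $\epsilon_t=\frac1n\sum_j\|e_j^t\|$ therefore satisfies $\mathbb E\epsilon_{t-1}\le\sqrt{17}\,L/(\rho\sqrt t)$.

*A single row.* Let $\Phi_i$ be $\Phi$ as a function of row $i$, with the other rows fixed at $U^{t-1}$. Let $\bar\Phi_i$ be the same function with the other rows fixed at $\bar U$. Both are $\rho$-strongly convex, and $\bar u_i$ minimizes $\bar\Phi_i$.

Only batches containing $i$ affect the increments of these functions. By the Lipschitz property and $(q-1)/(n-1)\le q/n$, their increments between any two points differ by at most $2Lq\epsilon_{t-1}$. Hence

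$$\langle\bar\Lambda_i^t,e_i^{t-1}\rangle\ge\Phi_i(u_i^{t-1})-\Phi_i(\bar u_i)+\tfrac\rho2\|e_i^{t-1}\|^2\ge\rho\|e_i^{t-1}\|^2-2Lq\epsilon_{t-1}.$$

The variables $\xi_{i,t}=\langle\bar\Lambda_i^t-\Lambda_i^t,e_i^{t-1}\rangle$ are martingale differences bounded by $9L^2$. Summing the weighted recursion for row $i$ gives

$$r_Tr_{T-1}\|e_i^T\|^2\le L^2(1+16T)+4Lq\sum_{t=1}^Tr_{t-1}\epsilon_{t-1}+2\sum_{t=1}^Tr_{t-1}\xi_{i,t}.$$

The Azuma–Hoeffding bound on moment generating functions implies

$$\mathbb E\max_i\sum_{t=1}^Tr_{t-1}\xi_{i,t}\le9L^2r_{T-1}\sqrt{2T\log n}.$$

Take the maximum over $i$, take expectations, and divide by $r_Tr_{T-1}$. We obtain

$$\mathbb E\max_i\|e_i^T\|^2\le\frac{L^2(17+33q+26\sqrt{\log n})}{\rho^2\sqrt T},$$

which proves the first claim because $q\ge2$.

For the second claim, Markov's inequality makes every row error smaller than $\delta/4$ with probability at least $0.9$. Distances are then below $\delta/2$ within clusters and above $\delta/2$ between them. □

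In either model of Theorem 2, enlarge the sufficient separation $\Delta$ by a constant factor and take $\theta=1/2$ and $\delta=\Delta/2$. Then $L/\delta\lesssim\sqrt q$. The assignment version of Algorithm 1 uses $\mathrm{poly}(q)\,mn\log n$ operations, and the final grouping uses $O(nKm)$.

## 5. Conclusions

The number of points in each term of a convex clustering objective determines, up to constants, how close the clusters may be. SON is optimal for pairs. For bounded clusters, batches of size $n/n_0$ remove the dependence on cluster sizes. For a bounded number of Gaussian clusters of comparable size, batches of size $m/\log n$ remove the dependence on dimension. Neither size can be reduced by more than a constant factor.

The lower bounds concern a penalty fixed in advance from the model parameters. They do not cover weights or parameters tuned to each data set, or convex objectives assembled from nonconvex terms. For $q>m/\log n$ the two sides of (9) need not match. We have not optimized the dependence on $q$ in Theorem 3 or evaluated the algorithm experimentally.
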